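# Integer Programming Beyond Bounded Branch-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cunningham and Geelen solved $\max(c^tx : Ax=b,\ x\ge 0,\ x\in\mathbf Z^n)$ in pseudopolynomial time for non-negative matrices $A$ whose column-matroid has constant branch-width. We keep non-negativity and replace branch-width by a smaller parameter, the guarded width. A separation may have any order, provided that its order becomes small when a few "blocks" of columns are deleted. A block is a set of variables whose sum is forced to be small by a single row. The blocks used must satisfy a coherence condition, but neither they nor the decomposition need be given. The leaves of the decomposition may also carry totally unimodular or matching matrices of any size. Guarded width can be at most one while branch-width is linear in $n$. The exponent in our running time is linear in the guarded width, which is necessary under the Exponential Time Hypothesis.

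## 1 Introduction

Let $A\in\mathbf Z^{m\times n}$, $b\in\mathbf Z^m$ and $c\in\mathbf Z^n$. We study two problems.

(IPF) Decide whether $(Ax=b,\ x\ge0)$ has an integer solution.

(IP) Among the integer solutions of $(Ax=b,\ x\ge0)$, find one maximizing $c^tx$.

Except in Section 7, $A$ and $b$ are non-negative. We put $d=\max(b_1,\dots,b_m)$ and let $N$ be $d$ plus the binary length of the instance. Papadimitriou [20] gave a pseudopolynomial algorithm for a constant number of rows; see [8, 14] for faster ones. Cunningham and Geelen [4] allowed any number of rows, and restricted the column-matroid $M(A)$ instead.

**Theorem 1 (Cunningham and Geelen).** *For non-negative $A$, (IP) is solvable in pseudopolynomial time whenever $M(A)$ has constant branch-width.*

Given a branch-decomposition of width $k$, their algorithm takes $O((d+1)^{2k}mn+m^2n)$ time. Fomin, Panolan, Ramanujan and Saurabh [9] showed that the exponent $2k$ cannot be lowered to $(1-\epsilon)k$ under the Strong Exponential Time Hypothesis, and that $k+1$ suffices for path-decompositions. Other work finds the decomposition faster [15], or obtains fixed-parameter algorithms for more restrictive depth parameters [2].

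We weaken the hypothesis on the width. Consider a row $\sum_{j\in H}x_j=1$. The columns in $H$ may contribute a great deal to the order of a separation, yet the variables in $H$ can be set in only $|H|$ ways. We therefore allow a separation to be *guarded*: we delete a few such sets, and pay only for the sets and for the order that remains. We require *coherence*, meaning that a set used in one guard is not split by any separation of the decomposition, outside that separation's own guard. We also stop decomposing when we reach a matrix in a fixed *easy class*, such as the totally unimodular matrices.

The resulting parameter, the *guarded width* of $(A,b)$, is defined in Section 2. It is always less than the branch-width of $M(A)$. Our main theorem, like the three that follow it, holds for each fixed easy class.

**Theorem 2.** *There is an algorithm that, given only $A$, $b$ and $c$, solves (IP) in $N^{O(k)}$ time whenever $A$ is non-negative and $(A,b)$ has guarded width at most $k$, where $k\ge1$.*

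Given a decomposition, the dynamic program of [4] extends easily, even without coherence (Theorem 6). The work lies in finding a decomposition.

**Theorem 3.** *Given a non-negative pair $(A,b)$ of binary length $L$ and an integer $k\ge1$, in $L^{O(k)}$ time we can either find a guarded decomposition of width at most $11k+1$ with $O(n)$ vertices, not necessarily coherent, or correctly report that the guarded width exceeds $k$.*

There are two obstacles. Different separations are measured in different minors of $M(A)$, so there is no single submodular function to work with. Moreover, we do not know which rows should supply the guards, and there are exponentially many choices.

Theorem 2 gives no speed-up on instances of small branch-width. Its gain is in the instances covered. These include a set partitioning formulation of every constraint satisfaction problem of constant generalized hypertree-width, with a constant number of further non-negative equations (Lemma 6). The two width parameters can be as far apart as possible.

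**Theorem 4.** *There are arbitrarily large $(0,1)$-matrices $A$ such that $(A,\mathbf 1)$ has guarded width at most $1$ and $M(A)$ has branch-width $\Omega(n)$.*

The exponent in Theorem 2 has the right order.

**Theorem 5.** *Under the Exponential Time Hypothesis, there is no computable $f$ for which (IPF) can be solved in $f(k)N^{o(k)}$ time on instances of guarded width at most $k$, even when $A$ is a $(0,1)$-matrix and $b=\mathbf 1$.*

Both parts of the definition have precedents. Covering separators by a few large sets is the idea behind hypertree-width, due to Gottlob, Leone and Scarcello [10], and behind the branch version studied by Adler, Gottlob and Grohe [1]. Large tractable leaves appear in the $\mathcal H$-treewidth of graphs [7, 13]. McFarland [17] solves integer programs with two non-zero entries per row and bounded domains by decomposing them into parts with bounded subdeterminants.

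In proving Theorem 3 we build on the top-down uncrossing method of Oum and Seymour [18], and on their use of small certificates for the order of a separation [19]. We handle the unknown rows by discarding guards that lead to a dead end, in the spirit of learning in constraint solving [5].

We leave the following question open.

*Problem 1.* Does Theorem 2 remain true when coherence is dropped from the definition of guarded width?

## 2 Guarded Width

Let $E=\{1,\dots,n\}$, let $r$ be the rank function of $M(A)$, and let $A|X$ be the submatrix formed by the columns in $X$. For $X,Z\subseteq E$, define
$$\kappa_Z(X)=r(X-Z)+r(E-X-Z)-r(E-Z).$$
This is the dimension of $\operatorname{span}(A|(X-Z))\cap\operatorname{span}(A|(E-X-Z))$. The connectivity function used in [4] is $\kappa_\emptyset+1$.

### Blocks and Guards

For a row $i$ and a positive integer $t$, the *block* $H_{it}$ is the set
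$$H_{it}=\{j\in E:(t+1)a_{ij}>b_i\},$$
and its *weight* is $t$. Blocks with different indices are regarded as different. If $x$ is a non-negative integer vector with $\sum_{j\in H_{it}}x_j\ge t+1$, then $x$ violates row $i$. For example, the support of a row with $b_i=1$ is a block of weight $1$.

A *guard* is a finite set $I$ of blocks. We write $w(I)$ for the sum of their weights and $U(I)$ for their union. Every feasible integer solution satisfies
$$\sum_{j\in U(I)}x_j\le w(I).\tag{1}$$

There are at most $(m+1)^s$ guards of weight at most $s$. To see this, write each block $H_{it}$ as the letter $i$ followed by $t-1$ stars, concatenate, and pad with stars at the front to length $s$.

The *width* of a pair $(X,I)$, where $X\subseteq E$ and $I$ is a guard, is
$$\mu(X,I)=w(I)+\kappa_{U(I)}(X).$$
The pair *splits* a block if that block meets both $X-U(I)$ and $E-X-U(I)$.

### Decompositions

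A class $\mathcal C$ of non-negative integer matrices is *easy* if

- it contains all such matrices with at most one column, and is closed under deleting columns;
- membership can be tested in polynomial time; and
- (IP) can be solved in time polynomial in $N$ whenever $A\in\mathcal C$.

The matrices with at most one column form the smallest easy class. We may add the totally unimodular matrices [22, Chapters 19 and 20], the matrices whose column sums are at most two [6], or both. Fix an easy class $\mathcal C$.

A *guarded decomposition* consists of a tree $T$ with at least three leaves and all other vertices of degree three, a partition of $E$ into possibly empty parts $E_u$ indexed by the leaves, and a guard $I_e$ for each edge $e$. We require that
$$A|(E_u-U(I_e))\in\mathcal C\qquad\text{for each leaf $u$ and its incident edge $e$.}$$
Each component of $T-e$ determines a *side* of $e$, the union of the parts at its leaves. Let $X_e$ be either side. The *width* of the decomposition is $\max_e\mu(X_e,I_e)$.

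The decomposition is *coherent* if, for all edges $e$ and $f$, the pair $(X_e,I_e)$ splits no block of $I_f$. The *guarded width* of $(A,b)$ is the least width of a coherent guarded decomposition.

With empty guards and parts of size at most one, we recover branch-decompositions, and these are vacuously coherent. So the guarded width is at most the branch-width minus one, and Theorem 2 implies Theorem 1.

It matters that coherence constrains only the blocks that are used. The system $(y_i+z_j=1: 1\le i,j\le q)$ has a circuit as its matroid, and so has branch-width two. However, a partition of its columns with at least $2q/3$ on each side splits at least $2q/3$ disjoint blocks. A definition that constrained all blocks would therefore not generalize branch-width.

## 3 Linear Algebra and Guards

Each function $\kappa_Z$ is non-negative, symmetric and submodular, and hence subadditive. The value $\kappa_Z(X)$ depends only on $X-Z$. Since $\kappa_Z(\{j\})\le1$, moving one element across a partition changes $\kappa_Z$ by at most one. We first compare these functions for different $Z$.

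**Lemma 1.** *Let $Z\subseteq W\subseteq E$ and $X\subseteq E$.*

*(i) $\kappa_W(X)\le\kappa_Z(X)$.*

*(ii) If $X\subseteq P\subseteq E$ and $W-Z$ is disjoint from $P$, then $\kappa_Z(X)\le\kappa_W(X)+\kappa_Z(P)$.*

*Proof.* Deleting more columns can only shrink the two spans, which gives (i). For (ii), let $X_1=X-Z$, $X_2=P-X-Z$ and $X_3=E-P-Z$. Then
$$\kappa_Z(X)\le r(X_1)+r(X_2)+r(X_3)-r(E-Z)=\big[r(X_1)+r(X_2)-r(X_1\cup X_2)\big]+\kappa_Z(P).$$
The bracketed term equals $\kappa_{Z\cup(E-P)}(X)$. As $W\subseteq Z\cup(E-P)$, it is at most $\kappa_W(X)$ by (i). ∎

Next we record the standard fact that lower bounds on $\kappa_Z$ have small certificates.

**Lemma 2.** *If $t$ is an integer with $0\le t\le\kappa_Z(X)$, then there is a set $B\subseteq E-Z$ with $|B|\le2t$ such that $\kappa_Z(X')\ge t$ whenever $X'\cap B=X\cap B$.*

*Proof.* Let $F$ be a maximal independent subset of $E-Z$, and let $G=E-Z-F$. Let $D$ be the $F\times G$ matrix expressing the columns in $G$ in terms of those in $F$. For $S\subseteq E-Z$ we have $r(S)=|S\cap F|+\operatorname{rank}D[F-S,G\cap S]$. Hence
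$$\kappa_Z(X)=\operatorname{rank}D[F-X,G\cap X]+\operatorname{rank}D[F\cap X,G-X].$$
Choose a non-singular submatrix of each of these two matrices, with orders summing to $t$, and let $B$ be the set of their row and column indices. If $X'\cap B=X\cap B$, the same submatrices occur in the formula for $\kappa_Z(X')$. ∎

### Uncrossing Two Guarded Separations

Fix a partition $(C,Y)$ of $E$ and a guard $I$. Let $(P,Q)$ be another partition of $E$, and let $J$ be a guard such that $(P,J)$ splits no block of $I$. Let $I_P$ be the set of blocks of $I$ that meet $P-U(J)$, and define the *load* of $P$ by
$$\ell(P)=w(I_P)+\kappa_{U(I\cup J)}(Y\cap P).$$
Define $I_Q$ and $\ell(Q)$ likewise. Since no block of $I$ is split, $I_P$ and $I_Q$ are disjoint. The next lemma is our substitute for submodularity.

**Lemma 3.** *If $\mu(P,J)\le k$, then*
$$\mu(Y\cap P,\ I_P\cup J)\le \ell(P)+k,\tag{2}$$
$$\mu(C\cap P,\ I_P\cup J)\le \mu(C,I)-\ell(Q)+2k.\tag{3}$$
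*The same inequalities hold with $P$ and $Q$ interchanged.*

*Proof.* Let $Z=U(I_P\cup J)$ and $W=U(I\cup J)$. An element of $W-Z$ lies outside $U(J)$ and in a block of $I-I_P$, so it is not in $P$. By Lemma 1, every $X\subseteq P$ satisfies $\kappa_Z(X)\le\kappa_W(X)+\kappa_{U(J)}(P)$. Therefore
$$\mu(X,I_P\cup J)\le w(I_P)+\kappa_W(X)+k.\tag{4}$$
Taking $X=Y\cap P$ gives (2).

The complement of $Y\cap Q$ is $C\cup P$. By symmetry, submodularity and Lemma 1(i),
$$\kappa_W(C\cap P)+\kappa_W(Y\cap Q)\le\kappa_W(C)+\kappa_W(P)\le\kappa_{U(I)}(C)+k.$$
Adding $w(I_P)+w(I_Q)\le w(I)$, we get
$$w(I_P)+\kappa_W(C\cap P)\le\mu(C,I)-\ell(Q)+k.$$
Now (3) follows from (4) with $X=C\cap P$. ∎

## 4 Finding a Decomposition

In this section we establish Theorem 3. Fix $k\ge1$. Call a pair $(X,I)$

- *narrow* if $\mu(X,I)\le9k$, and
- *final* if $\mu(X,I)\le11k+1$ and $A|(X-U(I))\in\mathcal C$.

We will break narrow pairs into smaller ones until all are final.

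### Candidates

Let $J,I',I''$ be guards of weight at most $9k+1$, and let $B',B''\subseteq E$ have size at most $8k+4$. Put
$$P_0=(U(I')\cup B')-U(J),\qquad Q_0=U(I'')\cup B''\cup U(J),$$
and suppose that these sets are disjoint. Among the sets $P$ with $P_0\subseteq P\subseteq E-Q_0$, the minimizers of $\kappa_{U(J)}$ are closed under intersection, by submodularity. We call the least minimizer the *candidate* defined by $(J,I',I'',B',B'')$.

This set is the unique minimizer of the submodular function $(n+1)\kappa_{U(J)}(P)+|P|$ over the same range, so it can be found in polynomial time [23]. Thus all candidates can be listed in $L^{O(k)}$ time. Taking all five arguments empty shows that $\emptyset$ is a candidate.

The important feature of the following lemma is that, once the guard $I$ is of the right kind, it applies to every set $C$ of small enough width.

**Lemma 4.** *Suppose that there is a coherent guarded decomposition of width at most $k$, and let $\mathcal R$ be the set of blocks used in its guards. Let $I\subseteq\mathcal R$ and $\mu(C,I)\le9k+1$. Then there are a candidate $P'$ and guards $I_1,I_2\subseteq\mathcal R$ such that each of $(C\cap P',I_1)$ and $(C-P',I_2)$ is narrow or final.*

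*Proof.* Let $T$ be the tree of the decomposition and let $Y=E-C$. Consider an edge $e$ with sides $P$ and $Q$, and put $J=I_e$. By coherence, $(P,J)$ splits no block of $I$, so the loads of $P$ and $Q$ are defined. Call a side *heavy* if its load is at least $2k+1$, and *light* otherwise.

We first show how to replace $P$ by a candidate. Given $B\subseteq E-U(J)$ with $|B|\le8k+4$, consider the tuple $(J,I_P,I_Q,B\cap P,B\cap Q)$. Since no block of $I$ is split,
$$P_0\subseteq P-U(J)\subseteq E-Q_0.$$
So the tuple defines a candidate $P'$, and $\mu(P',J)\le\mu(P,J)\le k$. Let $Q'=E-P'$. The sets $P'$ and $P$ agree on $B$ and on $U(I)-U(J)$. Hence $(P',J)$ splits no block of $I$, and $I_{P'}=I_P$ and $I_{Q'}=I_Q$. In particular, Lemma 3 applies to $(P',Q')$ and $J$.

Suppose that $P$ is heavy. Apply Lemma 2 to $X=Y\cap P$ and $Z=U(I\cup J)$, with $t=\min(2k+1,\kappa_Z(X))$. This gives a set $B_P\subseteq E-U(J)$ of size at most $4k+2$. If $B\supseteq B_P$, then $Y\cap P'$ and $Y\cap P$ agree on $B_P$, so
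$$\ell(P')\ge w(I_P)+t\ge2k+1.$$
Similarly, if $Q$ is heavy, there is a set $B_Q\subseteq E-U(J)$ of size at most $4k+2$ such that $B\supseteq B_Q$ implies $\ell(Q')\ge2k+1$.

*Case 1: both sides of some edge are heavy.* Take $B=B_P\cup B_Q$. By (3), each of $(C\cap P',I_P\cup J)$ and $(C\cap Q',I_Q\cup J)$ has width at most $(9k+1)-(2k+1)+2k=9k$. So both are narrow.

*Case 2: for some leaf $u$, the side $P=E_u$ of its incident edge is heavy.* Apply Lemma 2 to $P$ with $Z=U(J)$ and $t=\kappa_{U(J)}(P)\le k$. Let $B$ be the union of the resulting set and $B_P$, so $|B|\le6k+2$.

Every set between $P_0$ and $E-Q_0$ agrees with $P$ on $B$, so its $\kappa_{U(J)}$-value is at least $t$. Thus $P-U(J)$ is a minimizer. As $P'$ is the least minimizer, $P'\subseteq P-U(J)$, and hence $A|P'\in\mathcal C$. By (3), the pair $(C\cap P',I_P\cup J)$ has width at most $11k+1$, so it is final. Since $\ell(P')\ge2k+1$, inequality (3) also shows that $(C\cap Q',I_Q\cup J)$ is narrow.

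*Case 3: neither of the above holds.* Direct each edge of $T$ away from a light side, directing the edge at each leaf away from that leaf. Some vertex has no outgoing edge, and it is not a leaf. Let $e_1,e_2,e_3$ be its edges and $P_1,P_2,P_3$ their far sides. These sides are light and partition $E$.

Let $K_h=I_{P_h}\cup I_{e_h}$ and $K=K_1\cup K_2\cup K_3$. By symmetry, subadditivity, Lemma 1(i) and (2),
$$\mu(C,K)=\mu(Y,K)\le\sum_{h=1}^3\mu(Y\cap P_h,K_h)\le3(2k+k)=9k.$$
So we take $P'=\emptyset$, $I_1=\emptyset$ and $I_2=K$.

In each case the guards obtained are subsets of $\mathcal R$. ∎

### Discarding Guards

We do not know $\mathcal R$, so we may choose a wrong guard and later reach a pair that cannot be broken up. Lemma 4 places the blame for such a dead end on the guard of that pair alone, and there are only $(m+1)^{O(k)}$ guards to blame.

*Proof (of Theorem 3).* If $A\in\mathcal C$, return a star with parts $E,\emptyset,\emptyset$ and empty guards. Otherwise we make a sequence of attempts, maintaining a set $\mathcal F$ of *discarded* guards that is initially empty.

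An attempt grows a rooted binary tree whose vertices are labelled by pairs. It starts from the narrow pair $(E,\emptyset)$. While some leaf $(X,I)$ is not final, choose $j\in X$ and put $C=X-\{j\}$. Search exhaustively for a candidate $P'$ and guards $I_1,I_2\notin\mathcal F$ such that each of $(C\cap P',I_1)$ and $(C-P',I_2)$ is narrow or final.

- If the search succeeds, give $(X,I)$ the children $(\{j\},\emptyset)$ and $(C,I)$. Give $(C,I)$ the two pairs found as its children.
- If the search fails and $I\ne\emptyset$, add $I$ to $\mathcal F$ and begin a new attempt.
- If the search fails and $I=\emptyset$, stop and report that the guarded width exceeds $k$.

The pair $(\{j\},\emptyset)$ is final, so after each step every leaf is narrow or final. Hence the chosen leaf $(X,I)$ is narrow. As it is not final, $|X|\ge2$, so $j$ exists. Also $\mu(C,I)\le9k+1$.

Each successful search places a new element in a final leaf of its own. So an attempt has at most $n$ successful searches, and its tree has $O(n)$ vertices. No guard appearing in an attempt was in $\mathcal F$ when that attempt began. Thus each abandoned attempt discards a new guard of weight at most $9k$, and there are at most $(m+1)^{9k}$ such attempts. Each search takes $L^{O(k)}$ time, and therefore so does the whole algorithm.

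Suppose that an attempt ends with every leaf final. Give the edge above each non-root vertex $(X,I)$ the guard $I$. Attach to the root one more leaf, with an empty part and an empty guard. The result is a guarded decomposition of width at most $11k+1$.

Finally, suppose that the guarded width is at most $k$, and let $\mathcal R$ be as in Lemma 4. We claim that no search fails at a leaf $(X,I)$ with $I\subseteq\mathcal R$. At the first such failure, $\mathcal F$ would contain no subset of $\mathcal R$. The guards supplied by Lemma 4 would then be available, and the search would succeed. This proves the claim. Since $\emptyset\subseteq\mathcal R$, the algorithm does not report that the guarded width exceeds $k$. ∎

## 5 The Main Result

It remains to solve (IP) on a given decomposition. Here we follow [4], adding an enumeration of the guarded variables.

**Theorem 6.** *Let $A$ be non-negative. Suppose that we are given a guarded decomposition with tree $T$, coherent or not, such that $w(I_e)\le s$ and $\kappa_{U(I_e)}(X_e)\le p$ for every edge $e$. Then (IP) can be solved in $(n+1)^{2s}(d+1)^{2p}\,|V(T)|\,N^{O(1)}$ time.*

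Write $x^X$ for the vector obtained from $x$ by setting the entries outside $X$ to zero. Let $(X,I)$ be a pair and let $Z=U(I)$. A *state* of $(X,I)$ is a pair $(z,v)\in\mathbf Z^n\times\mathbf Z^m$ such that

(a) $z\ge0$, $z$ is supported on $Z$, and $\sum_jz_j\le w(I)$;

(b) $0\le v\le b$; and

(c) $v-Az^X\in\operatorname{span}(A|(X-Z))$ and $b-v-Az^{E-X}\in\operatorname{span}(A|(E-X-Z))$.

By (1), every feasible integer solution $x$ gives a state $(x^Z,Ax^X)$.

**Lemma 5.** *The pair $(X,I)$ has at most $K=(n+1)^{w(I)}(d+1)^{\kappa_Z(X)}$ states, and they can be listed in $KN^{O(1)}$ time.*

*Proof.* At most $(n+1)^{w(I)}$ vectors satisfy (a). Fix one. The real vectors $v$ satisfying (c), if there are any, form a translate of the intersection of the two spans. This affine space has dimension $\kappa_Z(X)$, so Gaussian elimination finds $\kappa_Z(X)$ coordinates that determine its points. Try the values $0,\dots,d$ in each of these coordinates, and keep the integer points satisfying (b). ∎

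*Proof (of Theorem 6).* If a zero column has positive cost, then (IP) is unbounded exactly when it is feasible, which we can decide by taking $c=0$. So assume that there is no such column. Then none of the subproblems below is unbounded.

Subdivide an edge of $T$, giving its guard to both halves, and root $T$ at the new vertex. To each vertex $u$ assign the pair $(X_u,I_u)$, where $X_u$ is the union of the parts at or below $u$, and $I_u$ is the guard of the edge above $u$. The root receives $(E,\emptyset)$. Let $V_u$ be the set of vectors $v$ occurring in states of $(X_u,I_u)$.

Working upwards, we generate at each vertex $u$ some non-negative integer vectors $y$ supported on $X_u$. For each $v\in V_u$, we store a generated vector with $Ay=v$ and $c^ty$ largest, if there is one.

- If $u$ is a leaf, consider each state $(z,v)$ with $v-Az^{X_u}\ge0$. Solve (IP) with this right-hand side and the matrix $A|(X_u-U(I_u))$, which is in $\mathcal C$. If it is feasible, extend an optimal solution by zeros and add $z^{X_u}$ to obtain $y$.
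- Otherwise, generate all sums of two stored vectors, one from each child.

Let $x$ be a feasible integer solution. We claim that each vertex $u$ stores a vector $y$ with $Ay=Ax^{X_u}$ and $c^ty\ge c^tx^{X_u}$. Since $Ax^{X_u}\in V_u$, it suffices that such a vector be generated. At a leaf, it is generated from the state given by $x$. At any other vertex, it is the sum of the vectors supplied by induction at the two children.

So the instance is feasible exactly when the root stores a vector for $b$, and that vector is optimal. Lemma 5 bounds the number of subproblems at each leaf and the number of vectors stored at each vertex, which gives the running time. ∎

*Proof (of Theorem 2).* Run the algorithm of Theorem 3 with parameter $1,2,\dots$ until it returns a decomposition. This happens by the time the parameter reaches $k$, so the width is at most $11k+1$. Now apply Theorem 6. ∎

The definition of blocks was used only to obtain (1) and to list the guards. Hence any explicitly given family of valid inequalities $\sum_{j\in H}x_j\le t$, with $t$ a positive integer, may serve as additional blocks, its size being counted as part of the input.

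## 6 Examples and Hardness

Theorems 4 and 5 come from one construction. A *constraint satisfaction instance* has a set $V$ of variables, a finite domain $D$, and a set of constraints. Each constraint $\sigma$ has a scope $V_\sigma\subseteq V$ and a list $R_\sigma$ of allowed maps $V_\sigma\to D$. The instance has *generalized hypertree-width* at most $k$ if the hypergraph of scopes has a tree-decomposition in which every bag is covered by at most $k$ scopes.

The associated *set partitioning program* has a variable $x_{\sigma g}$ for each $\sigma$ and each $g\in R_\sigma$. Its equations are
$$\sum_{g\in R_\sigma}x_{\sigma g}=1\tag{5}$$
for each $\sigma$, and
$$\sum_{g\in R_\sigma:\ g(v)=a}x_{\sigma g}+\sum_{g\in R_\tau:\ g(v)\ne a}x_{\tau g}=1\tag{6}$$
for all distinct $\sigma,\tau$, all $v\in V_\sigma\cap V_\tau$ and all $a\in D$. Equations (5) select one map from each list, and equations (6) make the selected maps agree. So the program has a non-negative integer solution exactly when the instance is satisfiable.

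**Lemma 6.** *If the instance has generalized hypertree-width at most $k$, where $k\ge1$, then its program, with any $p$ non-negative equations appended, has guarded width at most $k+p$.*

*Proof.* Suppose first that $p=0$. By (5), the set $H_\sigma$ of columns belonging to $\sigma$ is a block of weight $1$.

In the tree-decomposition, attach each constraint as a new leaf to a vertex whose bag contains its scope. Make the tree cubic by splitting vertices, copying their bags, and adding unlabelled leaves. For each edge $e$, the variables occurring in constraints on both sides of $e$ lie in one bag. They are therefore covered by the scopes of a set $\Sigma_e$ of at most $k$ constraints. Let $I_e=\{H_\sigma:\sigma\in\Sigma_e\}$.

Replace each leaf $\sigma$ by a rooted binary tree whose leaves carry the columns of $H_\sigma$, at most one each. Give the new edges the guard $\{H_\sigma\}$. An old edge has each $H_\sigma$ wholly on one side, and a new edge has one side contained in its own guard. So the decomposition is coherent, and the new edges have width $1$.

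Let $e$ be an old edge with side $X$, and let $Z=U(I_e)$. To prove $\kappa_Z(X)=0$, it suffices to show that $Ay^X=0$ whenever $Ay=0$ and $y$ vanishes on $Z$. Write $y_\sigma(v,a)=\sum(y_{\sigma g}:g(v)=a)$. The system $Ay=0$ says that $y$ sums to zero on each $H_\sigma$, and that $y_\sigma(v,a)$ is the same for all $\sigma$ with $v\in V_\sigma$. If $v$ occurs on both sides of $e$, then $v$ is in the scope of a member of $\Sigma_e$, so this common value is zero. It follows that $y^X$ satisfies the same system.

Now append a row. Each rank in the definition of $\kappa_Z(X)$ rises by at most one. If $r(X-Z)$ or $r(E-X-Z)$ rises, then the new row destroys a dependency among the columns in $E-Z$, so $r(E-Z)$ rises too. Hence $\kappa_Z(X)$ rises by at most one. The old blocks remain blocks, and the lemma follows. ∎

*Proof (of Theorem 4).* Let $G$ be a simple bipartite graph with $q$ vertices, $O(q)$ edges and tree-width $\Omega(q)$. A bounded-degree expander with each edge subdivided once will do; see [11].

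Take $V=V(G)$ and $D=\{0,1\}$. Let one constraint $\sigma$ have scope $V$ and allow the characteristic vectors of the edges of $G$. For each vertex, add a unary constraint allowing both values. The generalized hypertree-width is $1$, so the program has guarded width at most $1$. It has $n=O(q)$ columns.

The matrix $A|H_\sigma$ contains every row of the incidence matrix of $G$. Its other rows are zero, all-ones, or complements of incidence rows. The all-ones row is half the sum of the incidence rows, so the two matrices have the same row space. As $G$ is bipartite, $M(A|H_\sigma)$ is the cycle matroid of $G$.

A simple graph containing a cycle has the same branch-width as its cycle matroid [12, 16], and this is within a constant factor of its tree-width [21]. Deleting columns does not increase branch-width, so $M(A)$ has branch-width $\Omega(n)$. ∎

*Proof (of Theorem 5).* Under the hypothesis, no algorithm decides in $f(k)q^{o(k)}$ time, for computable $f$, whether a $q$-vertex graph $G$ has a clique of size $k$ [3]. We may assume $2\le k\le q$. Take $k$ variables with domain $V(G)$, and require each two of them to receive adjacent vertices. A single bag containing all variables is covered by at most $k$ scopes. By Lemma 6 the program has guarded width at most $k$. It has size $q^{O(1)}$, and it is feasible exactly when the clique exists. ∎

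## 7 Bounded Variables

Non-negativity cannot simply be removed from Theorem 2, since (IPF) is NP-hard for $(0,\pm1)$-matrices of branch-width at most three [4]. As in [4], it can be traded for bounds on the variables. Let $A$ and $b$ now have arbitrary integer entries, and let $h\in\mathbf Z^n$ be non-negative.

(BIP) Among the integer solutions of $(Ax=b,\ 0\le x\le h)$, find one maximizing $c^tx$.

Define guarded width as before, with two changes. Blocks are taken only from the non-negative rows of $[A,b]$. The class $\mathcal C$ consists of all totally unimodular matrices and all integer matrices with at most one column.

**Corollary 1.** *With this definition, (BIP) is solvable in pseudopolynomial time on instances of constant guarded width.*

*Proof.* Inequality (1) still holds, and Sections 3 and 4 make no use of signs. So we can find a decomposition of constant width in polynomial time.

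Let $\delta=n\cdot\max_{i,j}|a_{ij}|\cdot\max_jh_j$. Every feasible $x$ satisfies $\|Ax^X\|_\infty\le\delta$ for all $X\subseteq E$. In the definition of a state, add $z\le h$ to (a) and replace (b) by $\|v\|_\infty\le\delta$. Lemma 5 then holds with $2\delta+1$ in place of $d+1$.

At the leaves we impose the variable bounds as well. Each leaf problem either has at most one variable, or has a totally unimodular matrix and can be solved by linear programming. Vectors stored at siblings have disjoint supports, so their sums respect the bounds. The rest of the proof of Theorem 6 is unchanged. ∎
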